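# Admissible plotting positions and sharp bounds for piecewise linear estimators of the quantile function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) showed that, for a positive $C^1$ density $f$ on a compact interval, interpolating the order statistics at Hazen's positions lowers the mean integrated squared error (MISE) of the sample quantile function by $(\frac14+o(1))n^{-2}\int 1/f$. We determine how far the constant $\frac14$ can be raised over the same class of densities. The best constant is $\frac5{16}$ for linear interpolation at arbitrary nonrandom positions. It is $\frac{17}{48}$ for location-scale equivariant estimators using, at each level, two consecutive order statistics of nonrandom ranks, and we find it for any fixed number of them. We also prove that, over this class and among linear interpolation rules, the positions $(k-\alpha)/(n+1-2\alpha)$ are second-order admissible if and only if $\alpha\le\frac14$. For the integrated $p$-th power of the error, $p\ge1$, the threshold is $(5-p)/12$.

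## 1. Introduction

Let $X_1^*<\dots<X_n^*$ be the order statistics of an i.i.d. sample from a distribution function $F$ with density $f$ and quantile function $Q=F^{-1}$. The sample quantile function $F_n^{-1}(t)=X^*_{\lceil nt\rceil}$ is commonly replaced by the polygon through the points $(\pi_k,X_k^*)$, with plotting positions

$$\pi_k=\frac{k-\alpha}{n+1-\alpha-\beta}.\tag{1}$$

Blanke and Bosq (2021, Theorem 2.4) treated the choice $\alpha=\beta=\frac12$ of Hazen (1914). When $f$ is positive and $C^1$ on a compact interval, they found that it lowers the MISE by $\frac14n^{-2}\int1/f+\mathcal O(n^{-5/2})$. They asked how other positions compare.

We answer this question under the same assumptions, and prove matching risk lower bounds. No sequence of nonrandom positions can guarantee a constant above $\frac5{16}$, and $\alpha=\beta=\frac14$ attains it. For location-scale equivariant functions of $m$ consecutive order statistics of nonrandom ranks, linear or not, the best constant is

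$$\Lambda_m=\frac1{16}+\frac{m-1}4+\frac{m-1}{12m}.$$

The same method identifies the rules (1) that no other positions dominate at the second order. They are those with $\max(\alpha,\beta)\le\frac14$. Of the six continuous definitions listed by Hyndman and Fan (1996), only Weibull's $k/(n+1)$ qualifies. Their type 7, the default in R, is even worse than $F_n^{-1}$ for each density in the class once $n$ is large.

Plotting positions have mostly been chosen from the law of each order statistic taken separately, or for a given parametric family; see Cunnane (1978), Harter (1984) and Hosseini and Takemura (2014). Dielman et al. (1994) compare quantile estimators by simulation. The rule $\alpha=\beta=\frac14$ is not new: it is essentially the one that Adamowski (1981) proposed from a different mean square criterion. Pointwise second-order comparisons for averages of order statistics go back to Hodges and Lehmann (1967) and Reiss (1980). Kernel estimators, whose range of ranks grows with $n$, achieve gains of larger order (Falk, 1984; Sheather and Marron, 1990). We know of no earlier sharp bound on the MISE gain for a fixed range, nor of an admissibility criterion of this kind for plotting positions. Our argument adapts the method of Blyth (1951), and parallels the parametric theory of Brown (1971), Levit (1980) and Ghosh and Sinha (1981).

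Section 2 contains the risk expansions, the admissibility criterion (Theorem 2.3) and the best constants (Theorems 2.5 and 2.6). Section 3 discusses their scope. The pointwise estimates are proved in the appendix.

## 2. Polygonal and fixed-width quantile estimators

### 2.1. Definition

Let $\mathcal F$ be the set of distributions supported on some compact interval, with a density that is positive and $C^1$ on that interval. Equivalently, $q=Q'$ is positive and $C^1$ on $[0,1]$. Fix $p\in[1,\infty)$. The risk and the normalized gain of a sequence $T=(T_n)$ of estimators are

$$R(T_n,F)=\int_0^1\mathbb E|T_n(t)-Q(t)|^p\,dt,\qquad \mathcal G_n(T,F)=n^{1+p/2}\big(R(F_n^{-1},F)-R(T_n,F)\big).$$

The MISE is the case $p=2$. For nondecreasing $T_n$, the risk is the expected $p$-th power of the $p$-Wasserstein distance.

**Definition 2.1.**

1) *An estimator $T_n$ is polygonal if there are nonrandom reals $\pi_1<\dots<\pi_n$, depending on $n$, such that $T_n(\pi_k)=X_k^*$, $T_n$ is affine on each cell $[\pi_k,\pi_{k+1}]$, and $T_n$ is constant on $(-\infty,\pi_1]$ and on $[\pi_n,\infty)$. A polygonal sequence has offset $\ell\in C^1[0,1]$ if*
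$$\max_k\big|k-\tfrac12-n\pi_k-\ell(k/n)\big|\to0.$$

2) *An estimator has width $m$ if $T_n(t)=\phi_n(t,X_k^*,\dots,X_{k+m-1}^*)$ with $k=k_n(t)$, where $k_n$ and $\phi_n$ are nonrandom and measurable. It is equivariant if each $\phi_n(t,\cdot)$ commutes with the maps $x\mapsto a+bx$, $b>0$.*

Every $\ell\in C^1[0,1]$ is an offset: take $\pi_k=(k-\frac12-\ell(k/n))/n$ for large $n$. The rule (1) has offset

$$\ell(t)=(\alpha-\tfrac12)(1-t)+(\tfrac12-\beta)t.$$

The two estimators of Blanke and Bosq (2021) differ from Hazen's polygon only on end intervals of length $\frac1{2n}$. These contribute $\mathcal O(n^{-1-p})$ to the risk and do not affect the limit of $\mathcal G_n$.

Put $\sigma(t)=\sqrt{t(1-t)}$, let $\mu_p$ be the $p$-th absolute moment of the standard normal law, and set

$$c=\frac{p+1}{12},\qquad\kappa=\frac{p+1}p,\qquad\alpha_p=\frac12-c=\frac{5-p}{12}.$$

With $F\in\mathcal F$ we associate

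$$w_F=\frac p2\mu_p\sigma^{p-2}q^p,\qquad J(F)=\int_0^1w_F,\qquad \ell_F=-\frac{p+1}3(1-2t)-\frac{p+1}2\,\sigma^2\frac{q'}q.$$

For $p=2$ we have $w_F=q^2$ and $J(F)=\int1/f$. Direct differentiation gives

$$\ell_F=-c(1-2t)-\frac\kappa2\,\frac{(\sigma^2w_F)'}{w_F}.\tag{2}$$

Constants $C$ and remainder terms may depend on $F$, $p$ and $m$.

### 2.2. First properties

For $y=k+\gamma\in[1,n]$, with $k$ an integer and $0\le\gamma\le1$, write $X_y^*=(1-\gamma)X_k^*+\gamma X_{k+1}^*$. Let $\{y\}$ be the fractional part of $y$, and define

$$I_n=[n^{-3/4},1-n^{-3/4}],\qquad M_n(y,t)=\frac{n^{1+p/2}}{w_F(t)}\,\mathbb E|X_y^*-Q(t)|^p.$$

The following lemma, proved in the appendix, describes how the pointwise risk depends on the rank.

**Lemma 2.1.** *Let $F\in\mathcal F$ and $z=y-nt-\frac12-\ell_F(t)$. There are functions $D_n$ such that, for each $K\ge2$, uniformly in $t\in I_n$ and $y\in[1,n]$:*

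(a) *$M_n(y,t)=D_n(t)+z^2-\{y\}(1-\{y\})+o(1)$ if $|z|\le K$;*

(b) *$M_n(y,t)\ge D_n(t)+K^2-\frac14-o(1)$ if $|z|>K$.*

A polygonal estimator has the form $T_n(t)=X^*_{y_n(t)}$ with $y_n$ nonrandom. We put $x_n(t)=y_n(t)-nt-\frac12$.

**Proposition 2.2.** *Let $F\in\mathcal F$ and let $T$ be a polygonal sequence.*

1) *For every $K\ge1$,*
$$\mathcal G_n(T,F)\le\int_0^1w_F\Big(\frac14+\ell_F^2-\min\{(x_n-\ell_F)^2,K^2\}\Big)+o(1).\tag{3}$$

2) *If $T$ has offset $\ell$, then*
$$\mathcal G_n(T,F)\to\int_0^1w_F\Big(\frac14+\ell_F^2-(\ell-\ell_F)^2\Big)=\int_0^1w_F\,\Gamma_\ell,\tag{4}$$
*where $\Gamma_\ell=\frac14-\ell^2-2c(1-2t)\ell+\kappa\sigma^2\ell'$.*

*Proof.* We start with two facts that will be used again.

(i) Write $X_k^*=Q(U_k^*)$ with uniform order statistics $U_k^*$. If $t\notin I_n$ and $k-nt$ is bounded, then $U_k^*$ has mean $t+\mathcal O(1/n)$ and standard deviation $\mathcal O(n^{-7/8})$. Its density is log-concave, so $\mathbb E|U_k^*-t|^p=\mathcal O(n^{-7p/8})$. For convex combinations of such order statistics, the levels outside $I_n$ therefore contribute $\mathcal O(n^{-3/4-7p/8})=o(n^{-1-p/2})$ to the risk.

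(ii) If $\omega$ is bounded, 1-periodic and piecewise continuous, $g$ is continuous on $[0,1]$, and $w$ is integrable, then
$$\int_0^1w(t)\,\omega(nt+g(t))\,dt\to\int_0^1w\int_0^1\omega.$$
This follows by approximating $w$ and $g$ by step functions.

Let $A_n=\int_{I_n}w_FD_n$. The periodic function $\lceil nt\rceil-nt-\frac12$ has mean $0$ and mean square $\frac1{12}$. Hence Lemma 2.1(a), (i) and (ii) give

$$n^{1+p/2}R(F_n^{-1},F)=A_n+\int_0^1w_F\Big(\ell_F^2+\frac1{12}\Big)+o(1).\tag{5}$$

1) Let $E_n=\{t\in I_n:|x_n-\ell_F|\le K+1\}$. Lemma 2.1, applied with $K+1$, yields

$$n^{1+p/2}R(T_n,F)\ge A_n+\int_0^1w_F\min\{(x_n-\ell_F)^2,K^2\}-\int_{E_n}w_F\{y_n\}(1-\{y_n\})-o(1).$$

The function $\{y_n\}(1-\{y_n\})$ vanishes outside $[\pi_1,\pi_n]$ and has mean $\frac16$ on each cell. Extend $w_F$ by zero and approximate it in $L^1(\mathbb R)$ by continuous functions of compact support. This shows that the cells of length at most $n^{-1/2}$ contribute at most $J(F)/6+o(1)$ to the last integral.

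At most $\sqrt n+2$ longer cells meet $[0,1]$. On each of them $x_n$ has slope at most $\sqrt n-n$. Since $x_n$ is uniformly bounded on $E_n$, each meets $E_n$ in a set of measure $\mathcal O(1/n)$. Together they contribute $o(1)$, and (3) follows from (5).

2) Now $x_n$ is uniformly bounded and tends to $\ell$ uniformly on $I_n$. The cells cover $I_n$ and have length $\mathcal O(1/n)$. By Lemma 2.1(a) and (i),

$$n^{1+p/2}R(T_n,F)=A_n+\int_0^1w_F\Big((\ell-\ell_F)^2-\frac16\Big)+o(1).$$

This gives the limit in (4). Its second form follows from (2) and an integration by parts, since $\sigma^2w_F$ vanishes at $0$ and $1$. □

For the symmetric rule $\alpha=\beta=\frac12-\theta$, the offset is $-\theta(1-2t)$ and

$$\Gamma_\ell=\frac14+\theta(2c-\theta)(1-2t)^2+2\kappa\theta\sigma^2.\tag{6}$$

For $p=2$, the MISE gain is $n^{-2}\int q^2\Gamma_\ell+o(n^{-2})$, with the following values of $\Gamma_\ell$. The types are those of Hyndman and Fan (1996).

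| Rule | $(\alpha,\beta)$ | $\Gamma_\ell(t)$ |
|---|---|---|
| type 4 | $(0,1)$ | $\frac14(1-2t)$ |
| type 7 | $(1,1)$ | $-\frac14+\frac12t(1-t)$ |
| type 5 (Hazen) | $(\frac12,\frac12)$ | $\frac14$ |
| type 9 (Blom) | $(\frac38,\frac38)$ | $\frac{19}{64}+\frac3{16}t(1-t)$ |
| type 8 | $(\frac13,\frac13)$ | $\frac{11}{36}+\frac5{18}t(1-t)$ |
| quarter rule | $(\frac14,\frac14)$ | $\frac5{16}+\frac12t(1-t)$ |
| type 6 (Weibull) | $(0,0)$ | $\frac14+\frac32t(1-t)$ |

Type 5 recovers the constant of Blanke and Bosq, while type 7 has $\Gamma_\ell\le-\frac18$. The family that they propose for further study consists of the constant offsets, for which $\Gamma_\ell=\frac14-\ell^2-\frac\ell2(1-2t)$. In particular, at the order $n^{-2}$, the positions $k/n$ and $(k-1)/n$ gain nothing for symmetric densities, and may gain or lose otherwise.

### 2.3. Admissibility

We say that $T'$ *dominates* $T$ if $\mathcal G_n(T',F)-\mathcal G_n(T,F)$ has a nonnegative lower limit for every $F\in\mathcal F$, and a positive upper limit for some $F\in\mathcal F$. A polygonal sequence is *second-order admissible* if no polygonal sequence dominates it. The competitor need not have an offset.

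**Theorem 2.3.** *Let $p\ge1$. A polygonal sequence with offset $\ell\in C^1[0,1]$ is second-order admissible if and only if*

$$\ell(0)\le-c\quad\text{and}\quad\ell(1)\ge c.\tag{7}$$

*If (7) fails, another polygonal sequence has a strictly larger limiting gain at every $F\in\mathcal F$. In particular, the rule (1) is second-order admissible if and only if $\max(\alpha,\beta)\le(5-p)/12$.*

The proof uses distributions for which a given offset is nearly optimal.

**Lemma 2.4.** *Let $\ell\in C^1[0,1]$ satisfy (7). There are $F_L\in\mathcal F$, $L\ge1$, and a positive continuous function $w_0$ on $(0,1)$ such that:*

(a) *$w_{F_L}=w_0$ and $\ell_{F_L}=\ell$ wherever $|\log\frac t{1-t}|\le L$;*

(b) *$\varepsilon_L:=\int_0^1w_{F_L}(\ell-\ell_{F_L})^2=\mathcal O(1/L)$;*

(c) *if $\ell=-c(1-2t)$, then $\sigma^2w_{F_L}\le1$ and $J(F_L)\ge2L$.*

*Proof.* Use the variable $s=\log\frac t{1-t}$, so that $ds=dt/\sigma^2$, and denote $d/ds$ by a dot. Put $g=\ell+c(1-2t)$ and $h=\sigma\sqrt{w_F}$. By (2), $\ell-\ell_F=g+\kappa\dot h/h$. Therefore

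$$J(F)=\int_{\mathbb R}h^2\,ds,\qquad\int_0^1w_F(\ell-\ell_F)^2\,dt=\int_{\mathbb R}(gh+\kappa\dot h)^2\,ds.$$

Conversely, any positive $C^1$ function $h$ that equals $\sigma^{p/2}$ for large $|s|$ comes from some $F\in\mathcal F$. Indeed, $q=\sigma^{-1}(2h^2/(p\mu_p))^{1/p}$ is then positive, $C^1$, and constant near $0$ and $1$.

Let $h_0$ solve $gh_0+\kappa\dot h_0=0$, with value $1$ at $s=0$. As $g$ is Lipschitz in $t$, (7) gives $g\ge-Ce^{-s}$ for $s\ge0$ and $g\le Ce^s$ for $s\le0$. Hence $h_0$ is bounded.

Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $F_L$ correspond to

$$h_L=\chi(s/L)\,h_0+(1-\chi(s/L))\,\sigma^{p/2}.$$

Then (a) holds with $w_0=h_0^2/\sigma^2$. Moreover,

$$gh_L+\kappa\dot h_L=\frac\kappa L\chi'(s/L)\,h_0+\mathcal O(e^{-p|s|/4})\,\mathbb I_{\{|s|\ge L\}},$$

which proves (b). In case (c) we have $h_0=1$, so $h_L\le1$ with equality on $[-L,L]$. □

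*Proof of Theorem 2.3.* Keep the notation $g=\ell+c(1-2t)$. For $v\in C^1[0,1]$,

$$\Gamma_{\ell+v}-\Gamma_\ell=-v(v+2g)+\kappa\sigma^2v'.$$

Suppose that $g(0)>0$. Choose $\delta\in(0,1)$ with $g\ge\delta$ on $[0,\delta]$, and take $v(t)=-(\delta-t)_+^2$. The difference above is positive on $[0,\delta)$ and zero elsewhere. By (4), the offset $\ell+v$ has a strictly larger limiting gain at every $F$. The case $g(1)<0$ is symmetric.

Now assume (7), and let $T$ have offset $\ell$. Let $T'$ be a polygonal sequence, with associated functions $x_n$, such that $\liminf(\mathcal G_n(T',F)-\mathcal G_n(T,F))\ge0$ for every $F\in\mathcal F$. Applying (3) and (4) at $F_L$, we obtain

$$\limsup_n\int_0^1w_{F_L}\min\{(x_n-\ell_{F_L})^2,1\}\le\varepsilon_L.$$

On any fixed compact subinterval of $(0,1)$, the integrand equals $w_0\min\{(x_n-\ell)^2,1\}$ for all large $L$. Letting $L\to\infty$ shows that $x_n\to\ell$ in measure.

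Finally, take any $F\in\mathcal F$ and apply (3) with $K\ge1+\sup|\ell-\ell_F|$. By dominated convergence, its right-hand side tends to the limit in (4). Thus $\limsup(\mathcal G_n(T',F)-\mathcal G_n(T,F))\le0$, and $T'$ does not dominate $T$. □

For $0<t<1$, the right-hand side of (6) is strictly increasing in $\theta\le c$. So the symmetric rule with parameter $\alpha_p$ dominates every symmetric rule with a larger parameter. Since $\alpha_p\le\frac13$, type 8 dominates types 5, 7 and 9 for every $p\ge1$, but is itself admissible only for $p=1$. Weibull's rule is admissible exactly when $p\le5$.

### 2.4. Best constants for the mean integrated error

Put $\theta_p=\max(c,2c-\kappa/2)$ and $\lambda_p=\frac14+\theta_p(2c-\theta_p)$. For $p\le6$, this means $\theta_p=c$ and $\lambda_p=\frac14+(\frac{p+1}{12})^2$. In particular, $\lambda_2=\frac5{16}$.

**Theorem 2.5.** *Let $p\ge1$.*

1) *For every $\varepsilon>0$ there is $F\in\mathcal F$ such that every polygonal sequence satisfies $\limsup_n\mathcal G_n(T,F)\le(\lambda_p+\varepsilon)J(F)$.*

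2) *The rule (1) with $\alpha=\beta=\frac12-\theta_p$ satisfies $\lim_n\mathcal G_n(T,F)\ge\lambda_pJ(F)$ for every $F\in\mathcal F$.*

*Proof.* Let $\ell=-\theta_p(1-2t)$. By (6), $\Gamma_\ell=\lambda_p+\zeta\sigma^2$, where $\zeta=4\theta_p(\theta_p-2c+\kappa/2)\ge0$. This proves 2).

The offset $\ell$ satisfies (7). For the distributions of Lemma 2.4, the identity in (4) gives

$$\int_0^1w_{F_L}\Big(\frac14+\ell_{F_L}^2\Big)=\lambda_pJ(F_L)+\zeta\int_0^1\sigma^2w_{F_L}+\varepsilon_L.$$

If $\theta_p=c$, the last two terms are bounded and $J(F_L)\ge2L$. If $\theta_p>c$, then $\zeta=0$, $\varepsilon_L\to0$, and $J(F_L)$ is bounded away from zero by Lemma 2.4(a). In both cases,

$$\frac1{J(F_L)}\int_0^1w_{F_L}\ell_{F_L}^2\to\lambda_p-\frac14.\tag{8}$$

Now 1) follows from (3) with $F=F_L$ and $L$ large. □

For the MISE we can go beyond linear interpolation. Given $m\ge1$, write

$$\Big(n+\frac12\Big)t+\frac14-\frac{m-1}2=k+v,\qquad k\in\mathbb Z,\quad-\frac12\le v<\frac12.$$

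With ranks truncated to $\{1,\dots,n\}$, define

$$\widehat Q_{n}(t)=\Big(\frac12-\frac vm\Big)X_k^*+\Big(\frac12+\frac vm\Big)X^*_{k+m-1}.\tag{9}$$

This estimator is equivariant and has width $m$. Let $F_{a,b}$ denote the distribution function of $a+bX_1$.

**Theorem 2.6.** *Let $p=2$ and fix $m\ge1$.*

1) *For every $\varepsilon>0$ there is $F\in\mathcal F$ such that every sequence of equivariant estimators of width $m$ satisfies*
$$\limsup_n\mathcal G_n(T,F)\le(\Lambda_m+\varepsilon)J(F).$$

2) *For the same $F$, every sequence of estimators of width $m$, equivariant or not, satisfies*
$$\limsup_n\ \inf_{a\in\mathbb R,\,b>0}\frac{\mathcal G_n(T,F_{a,b})}{J(F_{a,b})}\le\Lambda_m+\varepsilon.$$

3) *For every $F\in\mathcal F$, the estimator (9) satisfies*
$$\mathcal G_n(\widehat Q,F)\to\int_0^1q^2\Big(\Lambda_m+\frac12t(1-t)\Big)\,dt>\Lambda_mJ(F).$$

The proof rests on the next proposition, established in the appendix.

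**Proposition 2.7.** *Let $p=2$, $F\in\mathcal F$ and $r=m-1$. For $t\in I_n$ and $1\le k\le n-r$, put $u=nt+\frac12+\ell_F(t)-k-\frac r2$.*

1) *For each $K$, uniformly in $t\in I_n$, $|u|\le K$ and $\eta\in\mathbb R$,*
$$\frac{n^2}{q^2(t)}\mathbb E\Big((\tfrac12-\eta)X_k^*+(\tfrac12+\eta)X_{k+r}^*-Q(t)\Big)^2=D_n(t)+\frac{u^2}m-\frac r4+rm\Big(\eta-\frac um\Big)^2+(1+\eta^2)\,o(1).$$

2) *Uniformly in $t\in I_n$, in all $k$ and in all equivariant $\phi$,*
$$\frac{n^2}{q^2(t)}\mathbb E\big(\phi(X_k^*,\dots,X_{k+r}^*)-Q(t)\big)^2\ge D_n(t)+\frac{\operatorname{dist}(u,\mathbb Z)^2}m-\frac r4-o(1).$$

*Proof of Theorem 2.6.* 1) The quantity $\operatorname{dist}(u,\mathbb Z)^2$ does not depend on $k$, and it averages to $\frac1{12}$ by fact (ii). Integrating Proposition 2.7(2) over $I_n$ and using (5), we get, for every $F\in\mathcal F$,

$$\limsup_n\mathcal G_n(T,F)\le\int_0^1q^2\Big(\ell_F^2+\frac1{12}-\frac1{12m}+\frac r4\Big).$$

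The limit in (8) is $\frac1{16}$, so it suffices to take $F=F_L$ with $L$ large.

2) We use the fixed point proof of the Hunt–Stein theorem (see Bondar and Milnes, 1981). Fix $n$ and $k_n(\cdot)$. We may assume that $\bar R=\sup_{a,b}b^{-2}R(T_n,F_{a,b})$ is finite. Let $\mathcal C$ be the set of functions $\phi$ on $[0,1]\times\{x_1<\dots<x_m\}$, modulo null sets, for which the corresponding supremum is at most $\bar R$.

The set $\mathcal C$ is nonempty and convex. It is bounded in $L^2_{\rm loc}$, because on any given compact set the densities of the $n-r$ possible blocks of order statistics are bounded below under a suitable $F_{a,b}$. It is closed by Fatou's lemma, and hence weakly compact.

The continuous affine maps $\phi\mapsto(\phi(t,a+bx)-a)/b$ preserve $\mathcal C$. By the Markov–Kakutani theorem, the translations have a nonempty compact convex set of common fixed points. The dilations preserve this set, so a second application gives a point fixed by the whole group. By Fubini's theorem, it agrees almost everywhere with an equivariant function.

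Thus some equivariant estimator of width $m$ has risk at most $\bar R$ at $F$. Both $R(F_n^{-1},F_{a,b})$ and $J(F_{a,b})$ scale as $b^2$, so 2) follows from 1).

3) Let $\ell=-\frac14(1-2t)$. In Proposition 2.7(1), the estimator (9) has $\eta=v/m$ and $u=v+\ell_F-\ell$. By facts (i) and (ii),

$$n^2R(\widehat Q_n,F)=A_n+\int_0^1q^2\Big((\ell-\ell_F)^2+\frac1{12m}-\frac r4\Big)+o(1).$$

Subtract this from (5) and use the identity in (4), with $\Gamma_\ell=\frac5{16}+\frac12\sigma^2$. □

## 3. Discussion

Over $\mathcal F$, the constant $\frac14$ of Blanke and Bosq can be raised by $\frac1{16}$ through the choice of positions, and by a further $\frac1{24}$ through the choice of weights. Nothing more can be guaranteed by an equivariant estimator of width two. For $m=2$, the estimator (9) averages the quarter rule with the midpoint of the two order statistics involved. It is nondecreasing, but has jumps.

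The threshold $\alpha_p$ comes from a single limiting law. In Lemma 2.4, the critical offset gives $h_0=1$, that is, $q\propto1/\sigma$. Up to location and scale, this is the density $\frac12\sin x$ on $[0,\pi]$, whatever the value of $p$.

All our comparisons are asymptotic, for fixed $F\in\mathcal F$ and an unweighted loss. We make no claim for unbounded distributions, where the extreme order statistics need not be negligible. The lower bounds also require nonrandom ranks and a fixed width, so they do not conflict with the larger gains of kernel smoothing.

## Appendix

Put $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. We call a quantity *negligible* if it is uniformly $\mathcal O(n^{-A})$ for every $A$.

**Lemma A.1.** *Let $B\sim\mathrm{Beta}(k,n-k)$, $b\in(0,1)$ and $\xi=k-nb$. Uniformly for $n\sigma^2(b)\ge n^{1/5}$ and $|\xi|\le\log^3n$, the probability $\mathbb P(|B-b|>n^{-1/3})$ is negligible, and*

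$$\mathbb E|B-b|^p=\mu_p\sigma^p(b)n^{-p/2}(1+o(1)),$$

$$\mathbb E\,\psi(B-b)=\mu_p\sigma^{p-2}(b)n^{-p/2}\Big(\xi+\frac{p-2}3(1-2b)+o(1)\Big).$$

*Proof.* Let $N=n\sigma^2(b)$ and $d=1-2b$. Up to an additive constant, the log-density of $\sqrt n(B-b)/\sigma(b)$ is

$$(k-1)\log\Big(1+\frac{(1-b)x}{\sqrt N}\Big)+(n-k-1)\log\Big(1-\frac{bx}{\sqrt N}\Big).$$

By Taylor's formula, on $|x|\le\log n$ the density is proportional to

$$e^{-x^2/2}\Big(1+\frac{(\xi-d)x+dx^3/3}{\sqrt N}+\mathcal O\Big(\frac{\log^8n}N\Big)\Big).$$

By log-concavity, it is at most $Ce^{-|x|(\log n)/3}$ for $|x|\ge\log n$. That region therefore contributes negligibly to every moment. The term of order $N^{-1/2}$ is odd, so the normalizing factor is $(2\pi)^{-1/2}+\mathcal O(N^{-1}\log^8n)$. It remains to integrate $|x|^p$ and $\psi(x)$, using $\mu_{p+2}=(p+1)\mu_p$. □

**Proof of Lemma 2.1.** (a) Let $y=k+\gamma$ with $|z|\le K$, so that $k-nt$ is bounded. On $[k,k+1]$, with one-sided derivatives at the ends,

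$$\partial_y\mathbb E|X_y^*-Q(t)|^p=p\,\mathbb E\big[\psi(X_y^*-Q(t))(X_{k+1}^*-X_k^*)\big].\tag{10}$$

The variables $\Delta=U^*_{k+1}-U_k^*\sim\mathrm{Beta}(1,n)$ and $B=U_k^*/(1-\Delta)\sim\mathrm{Beta}(k,n-k)$ are independent. The integrand in (10) is bounded, and $n^{1+p/2}/w_F$ is polynomially bounded on $I_n$. We may thus discard the event $\{n\Delta>\log^2n\}$, whose probability is negligible.

Given $\Delta$, we have $X_y^*-Q(t)=G(B)$ and $X_{k+1}^*-X_k^*=\Delta H(B)$, where

$$G(v)=(1-\gamma)Q((1-\Delta)v)+\gamma Q((1-\Delta)v+\Delta)-Q(t),\qquad H(v)=\int_0^1q((1-\Delta)v+s\Delta)\,ds.$$

The function $G$ is increasing and equals $Q((1-\Delta)v+\gamma\Delta)-Q(t)+\mathcal O(\Delta^2)$. Hence it vanishes at a point

$$b=t+(t-\gamma)\Delta+\mathcal O(\Delta^2).$$

In particular, $\sigma(b)/\sigma(t)\to1$ and $k-nb=k-nt+(\gamma-t)n\Delta+o(1)$, uniformly.

For $v\in[0,1]$ with $|v-b|\le n^{-1/3}$, both $G'$ and $H$ equal $q(t)+o(1)$, and both $G''$ and $H'$ equal $q'(t)+o(1)$. Therefore

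$$\psi(G(v))H(v)=G'(b)^{p-1}H(b)\Big(\psi(v-b)+\Big(\frac{p+1}2\frac{q'(t)}{q(t)}+o(1)\Big)|v-b|^p\Big).$$

By Lemma A.1, the right-hand side of (10), conditioned on $\Delta$, equals

$$\frac{2w_F(t)}{n^{1+p/2}}(1+o(1))\,n\Delta\Big(k-nt+(\gamma-t)n\Delta+\frac{p-2}3(1-2t)+\frac{p+1}2\sigma^2\frac{q'}q+o(1)\Big).$$

Since $\mathbb E(n\Delta)\to1$ and $\mathbb E(n\Delta)^2\to2$, we conclude that, uniformly,

$$\partial_yM_n(y,t)=2\big(k-nt+2\gamma-1-\ell_F(t)\big)+o(1)=2z+2\gamma-1+o(1).\tag{11}$$

The main term is the derivative of the continuous function $z^2-\{y\}(1-\{y\})$. Define $D_n(t)$ so that (a) holds with no remainder at $y=\lceil nt\rceil$. Integrating (11) proves (a).

(b) Put $\rho_k(u)=\int_u^1q(v)(1-v)^{n-k}\,dv$. The joint density of $(U_k^*,U_{k+1}^*)$ is proportional to $u^{k-1}(1-v)^{n-k-1}$ on $u<v$. By (10) and an integration by parts in $v$, the right derivative of $M_n(\cdot,t)$ at any integer $k<n$ has the sign of

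$$a_k=\int_0^1\psi(Q(u)-Q(t))\,u^{k-1}\rho_k(u)\,du.$$

The ratio $\rho_{k+1}(u)/\rho_k(u)$ is the average of $1/(1-v)$ over $[u,1]$ for a fixed weight, so it increases with $u$. As the integrand of $a_k$ has the sign of $u-t$, it follows that

$$a_{k+1}\ge\frac{t\rho_{k+1}(t)}{\rho_k(t)}\,a_k.$$

By (11), for large $n$ we have $a_k>0$ at an integer $y=k$ with $1\le z\le2$. Thus $a_j>0$ for $k\le j<n$. Since $M_n(\cdot,t)$ is convex between consecutive integers, it is nondecreasing on $\{z\ge2\}$. By reflection, it is nonincreasing on $\{z\le-2\}$. Now apply (a) at $z=\pm K$. □

**Proof of Proposition 2.7.** If $m=1$, the only equivariant function is the identity, and both assertions follow from Lemma 2.1. Assume $r\ge1$, and put $e_k=X_k^*-Q(t)$ and $S=X_{k+r}^*-X_k^*$. As $U^*_{k+r}-U_k^*\sim\mathrm{Beta}(r,n+1-r)$ and $q$ is Lipschitz, we have, uniformly in $k$,

$$n\,\mathbb ES=rq(k/n)+o(1),\qquad n^2\,\mathbb ES^2=rm\,q^2(k/n)+o(1),\qquad\mathbb ES^4=\mathcal O(n^{-4}).\tag{12}$$

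1) For $\gamma=\frac12+\eta$,

$$(e_k+\gamma S)^2=(1-\gamma)e_k^2+\gamma e_{k+r}^2-\gamma(1-\gamma)S^2.$$

By Lemma 2.1(a) and (12), the normalized expectation is

$$D_n+\Big(\frac12-\eta\Big)\Big(u+\frac r2\Big)^2+\Big(\frac12+\eta\Big)\Big(u-\frac r2\Big)^2-\Big(\frac14-\eta^2\Big)rm+(1+\eta^2)\,o(1).$$

Completing the square in $\eta$ gives the assertion.

2) We first prove the bound for the linear estimators $X_k^*+\gamma S$, $\gamma\in\mathbb R$. For bounded $u$, it follows by minimizing 1) over $\eta$. To handle distant ranks we show that, uniformly in $k$,

$$\operatorname{Cov}(X_k^*,S)=\mathcal O(n^{-2}).\tag{13}$$

Let $B'$ be the $r$-th order statistic of $n-k$ uniform variables. Then

$$\mathbb E(S\mid U_k^*=v)=\mathbb E\,Q(v+(1-v)B')-Q(v).$$

The derivative of this function is $\mathcal O(\mathbb EB')=\mathcal O(1/(n+1-k))$. Since $Q$ is Lipschitz and $\operatorname{Var}U_k^*\le(n+1-k)/n^2$, the Cauchy–Schwarz inequality gives (13).

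Taking $r=1$ in (12) and (13) gives $\operatorname{Var}X_{k+1}^*-\operatorname{Var}X_k^*=\mathcal O(n^{-2})$. Also $\mathbb Ee_k=Q(\frac k{n+1})-Q(t)+\mathcal O(1/n)$. With $j=|k-nt|$, it follows that

$$\operatorname{Var}X_k^*\ge\mathbb Ee^2_{\lceil nt\rceil}-\frac{C(1+j)}{n^2},\qquad C^{-1}j-C\le n|\mathbb Ee_k|\le C(1+j).$$

By (12), $(\mathbb ES)^2/\mathbb ES^2\le1-\frac1{2m}$ for large $n$. Consequently,

$$\begin{aligned}\inf_\gamma\mathbb E(e_k+\gamma S)^2&=\operatorname{Var}X_k^*+(\mathbb Ee_k)^2-\frac{\big(\mathbb Ee_k\,\mathbb ES+\operatorname{Cov}(X_k^*,S)\big)^2}{\mathbb ES^2}\\&\ge\mathbb Ee^2_{\lceil nt\rceil}+\frac{C^{-1}j^2-C(1+j)}{n^2}.\end{aligned}$$

By the definition of $D_n$, we have $n^2\mathbb Ee^2_{\lceil nt\rceil}/q^2(t)\ge D_n(t)$. So the normalized risk exceeds $D_n(t)+1$ once $j$ is larger than a fixed constant. This proves the bound for all the linear estimators.

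A general equivariant function has the form $X_k^*+S\,\Phi(Z)$, where $Z=((X^*_{k+i}-X_k^*)/S)_{1\le i<r}$. For $r=1$ it is already linear. For $r\ge2$, let $P_0$ be the law of the order statistics of $r-1$ uniform variables. Given $X_k^*$ and $X_{k+r}^*$, the vector $Z$ has a density with respect to $P_0$ that equals $1+\mathcal O(S)$ and is bounded below by a positive constant.

The risk is thus infinite unless $\Phi\in L^2(P_0)$. In that case, let $\gamma$ and $\tau^2$ be the mean and variance of $\Phi$ under $P_0$, and put $e=e_k+\gamma S$. Conditioning, minimizing over $\tau$, and using the Cauchy–Schwarz inequality and (12), we obtain

$$\mathbb E\big(e+S(\Phi(Z)-\gamma)\big)^2\ge\mathbb Ee^2-C\tau\,\mathbb E(|e|S^2)+C^{-1}\tau^2\,\mathbb ES^2\ge(1-C'n^{-2})\,\mathbb Ee^2.$$

Apply the bound already proved to $\mathbb Ee^2$. Since $D_n=\mathcal O(n)$, the factor $1-C'n^{-2}$ changes that normalized bound by only $\mathcal O(1/n)$. □
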